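\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\out}{\theta_{\mathrm{out}}}
\newcommand{\snr}{\mathrm{SNR}}

\title{LASER at Every Power Budget: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LASER trains a model over a noisy wireless link by transmitting low-rank factors of error-compensated gradients. Its convergence theorem covers three classes of objectives, as well as the uncompressed baseline Z-SGD. We derive all four parts from a single one-step inequality, with explicit constants and without importing any result. The main observation is that the channel noise and the compression residual should be bounded together. They come from complementary parts of the same matrix, so a weighted sum of their energies contracts. For projection compressors, the kind LASER uses, this holds at every noise level. The original small-noise assumption is then unnecessary, and Z-SGD becomes a special case.
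\end{abstract}

\section{Introduction}

Gradients sent over a wireless link are distorted twice, first by compression and then by the channel. Error feedback lets the client resend what compression discarded, but the client never observes the channel noise. \citet{laser} introduced LASER for this setting. Their Theorem~1 shows that it retains the rates of SGD, provided that the channel noise is small relative to the quality of the compressor.

Two techniques are available for such results: (i) unrolling the recursion for the error memory \citep{sk}, and (ii) adding the memory to a Lyapunov function \citep{stich20}. The original proof follows (i). It uses seven lemmas of its own and several from the error-feedback literature. Substituting (ii) removes the unrolling. It leaves in place the two descent lemmas, the small-noise assumption, the analysis of the power allocation, and a separate argument for Z-SGD, whose noise need not be small. We therefore ask:

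\begin{center}
\emph{Is there one inequality behind all four parts of the theorem?}
\end{center}

We show that there is. Our contributions are the following.
\begin{itemize}
\item We prove that the channel noise and the compression residual contract jointly (Lemma~\ref{lem:joint}). For projections this needs no condition on the noise, so LASER and Z-SGD share one proof.
\item We deduce a descent inequality for an arbitrary smooth test function (Lemma~\ref{lem:descent}). Two choices of this function give all the rates (Theorem~\ref{thm:main}).
\item We recover the original bound on the channel variance without solving the power allocation problem (Lemma~\ref{lem:channel}).
\end{itemize}

\noindent{\bf Notation.} Parameters are matrices in $\R^{m\times n}$ with $m\le n$, equipped with the Frobenius inner product and norm. We write $\E_t$ for expectation given everything that precedes round $t$.

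\section{Background}\label{sec:background}

{\bf Optimization problem.} The objective $f:\R^{m\times n}\to\R$ is differentiable and has a minimizer $\theta_\star$, with value $f_\star$. As in the original theorem, there is one client, the stepsize $\gamma$ is constant, and each round has power budget $P$. In round $t$ the client draws a stochastic gradient $g_t$ at $\theta_t$.

\medskip\noindent
{\bf Communication model.} If $v\in\R^d$ is sent with power $\alpha$, the server receives $v+\norm{v}Z/\sqrt{\alpha}$. The noise $Z$ is drawn independently for each transmission and satisfies $\E Z=0$ and $\E\norm{Z}^2=d$.

\medskip\noindent
{\bf Low-rank transmission.} The compressor $\C$ returns a matrix in factored form, $c=\sum_{i=1}^r p_iq_i^\top$, where one of the families $\{p_i\}$ and $\{q_i\}$ is orthogonal. With $\rho_i=\norm{p_i}\norm{q_i}$ we thus have $\norm{c}^2=\sum_i\rho_i^2$. Zero terms are omitted. The allocation of \citet{laser} gives term $i$ the power $P_i=P\rho_i/\sum_j\rho_j$. It sends $p_i$ and $q_i$ with the powers $\alpha_i$ and $\beta_i$ that minimize
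\[
(1+m/\alpha_i)(1+n/\beta_i)\qquad\text{subject to}\qquad\alpha_i+\beta_i=P_i .
\]
The server adds up the outer products of the received factors.

\section{Joint control of compression and channel noise}\label{sec:main}

Suppose that the client splits a matrix $u$ into a message $c$ and a residual $e=u-c$. The channel adds noise of variance at most $\lambda\norm{c}^2$. If this is bounded by $\lambda\norm{u}^2$, as in the original proof, then energy waiting in the memory is charged for noise in every round, although it is not being sent. The compressor must outweigh this repeated charge, which forces $\lambda$ to be small.

When $c$ is orthogonal to $e$, Pythagoras' theorem gives instead
\[
\lambda\norm{c}^2+(1+2\lambda)\norm{e}^2=\lambda\norm{u}^2+(1+\lambda)\norm{e}^2 .
\]
The right side is below $(1+2\lambda)\norm{u}^2$ whenever $\norm{e}<\norm{u}$, however large $\lambda$ is. Our potential function gives the memory exactly this relative weight $1+2\lambda$.

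\subsection{Algorithm}

Starting from a fixed $\theta_0$ and $e_0=0$, LASER performs
\begin{equation}\label{eq:alg}
u_t=e_t+\gamma g_t,\qquad c_t=\C(u_t),\qquad e_{t+1}=u_t-c_t,\qquad \theta_{t+1}=\theta_t-(c_t+z_t),
\end{equation}
where $c_t+z_t$ is the server's reconstruction of $c_t$. Z-SGD is the same recursion with $\C$ the identity and with $c_t$ sent whole at power $P$. In that case $e_t=0$ for all $t$.

\subsection{Theoretical results}

With $\snr=P/(mn)$, the channel influence factors in the original theorem are
\[
\lambda_{\text{LASER}}=\frac{4}{(m/r)\snr}\Bigl(1+\frac{1}{(n/r)\snr}\Bigr)=\frac{4nr}{P}+\frac{4mnr^2}{P^2},
\qquad
\lambda_{\text{Z-SGD}}=\frac1{\snr}.
\]
We write $\lambda$ for the factor of the algorithm under discussion. The assumptions below keep their original numbering.

\begin{assumption}\label{as:quasi}
For some $\mu\ge0$ and all $\theta$, we have $f(\theta)-f_\star+\frac\mu2\norm{\theta-\theta_\star}^2\le\inner{\nabla f(\theta)}{\theta-\theta_\star}$.
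\end{assumption}

\begin{assumption}\label{as:smooth}
For some $L>0$ and all $\theta,\theta'$, we have $f(\theta')\le f(\theta)+\inner{\nabla f(\theta)}{\theta'-\theta}+\frac L2\norm{\theta'-\theta}^2$.
\end{assumption}

\begin{assumption}\label{as:noise}
For some $M,\sigma\ge0$, we have $\E_tg_t=\nabla f(\theta_t)$ and $\E_t\norm{g_t-\nabla f(\theta_t)}^2\le M\norm{\nabla f(\theta_t)}^2+\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:comp}
For some $\delta\in(0,1]$, each call to the compressor satisfies $\E_{\C}\norm{u-\C(u)}^2\le(1-\delta)\norm{u}^2$, given the past and the input $u$.
\end{assumption}

\begin{assumption}\label{as:small}
$\lambda\le 1/(10(2/\delta+M))$.
\end{assumption}

The following property can replace Assumption~\ref{as:small}.

\begin{definition}[\bf Orthogonal compressor]
$\C$ is orthogonal if $\inner{\C(u)}{u-\C(u)}=0$ for every $u$.
\end{definition}

The identity is orthogonal. So is PowerSGD \citep{powersgd}, the compressor in LASER, because it returns $UU^\top u$ for a matrix $U$ with orthonormal columns.

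\begin{theorem}[\bf LASER convergence]\label{thm:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:comp} hold, and that either Assumption~\ref{as:small} holds or $\C$ is orthogonal. Let $T\ge1$ and
\[
\kappa=1+\lambda,\qquad \tau=10L(2/\delta+M),\qquad R=\norm{\theta_0-\theta_\star},\qquad \Delta=f(\theta_0)-f_\star .
\]
In each case below, some stepsize $\gamma\le1/(\tau\kappa)$ gives the stated bound for a random iterate $\out\in\{\theta_0,\dots,\theta_{T-1}\}$.
\begin{enumerate}[label={\upshape(\roman*)}]
\item If Assumption~\ref{as:quasi} holds with $\mu>0$, fix any $a\in(0,\mu]$ and select $\theta_t$ with probability proportional to $(1-a\gamma)^{-t}$. Then
\[
\E f(\out)-f_\star\le 2\tau\kappa R^2\exp\Bigl(-\frac{aT}{\tau\kappa}\Bigr)+\frac{6\kappa\sigma^2}{aT}\log\Bigl(\mathrm{e}+\frac{a^2R^2T^2}{\kappa\sigma^2}\Bigr),
\]
where the last term is read as zero if $\sigma=0$.
\item If Assumption~\ref{as:quasi} holds with $\mu=0$ and the iterate is selected uniformly, then
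\[
\E f(\out)-f_\star\le\frac{2\tau\kappa R^2}{T}+6\sigma R\sqrt{\frac{\kappa}{T}} .
\]
\item If $f$ is possibly non-convex, $\nabla f$ is $L$-Lipschitz and the iterate is selected uniformly, then
\[
\E\norm{\nabla f(\out)}^2\le\frac{2\tau\kappa\Delta}{T}+3\sigma\sqrt{\frac{L\Delta\kappa}{T}} .
\]
\item Z-SGD satisfies {\upshape(i)--(iii)} with $\delta=1$ and $\lambda=\lambda_{\text{\upshape Z-SGD}}$, for every $P>0$. For Z-SGD, Assumption~\ref{as:smooth} suffices in place of the Lipschitz condition in {\upshape(iii)}.
\end{enumerate}
\end{theorem}

\noindent{\bf Relation to the original statement.} Under Assumption~\ref{as:small}, this is Theorem~1 of \citet{laser} with explicit constants and three corrections. App.~\ref{app:details} shows that each correction is necessary.
\begin{itemize}
\item The printed part (i) pairs the weights for $a=\mu/2$ with the exponent for $a=\mu$. We prove both consistent versions, one with the printed weights and one with the printed bound.
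\item The first term of the printed part (iii) has $\Delta^2$ where $\Delta$ is meant.
\item In part (iii), ``$L$-smooth'' must have its usual meaning of an $L$-Lipschitz gradient. The original proof also uses this property, in its Lemma~13.
\end{itemize}

\noindent{\bf Low power.} Assumption~\ref{as:small} forces $P\ge80nr/\delta$, whereas for orthogonal compressors Theorem~\ref{thm:main} holds at every $P>0$. Assumption~\ref{as:comp} is still required. The truncated singular value decomposition satisfies it with $\delta=r/m$. For warm-started PowerSGD it is a real restriction, since that method can fail to converge \citep{xie}.

\begin{proof}[Proof outline]
For a smooth test function $h$, we track
\[
V_t=h(\theta_t-e_t)+\bigl(\tfrac12+\lambda\bigr)\norm{e_t}^2 .
\]
The joint contraction lets the second term absorb the channel noise that enters the first. We take $h=\frac12\norm{\cdot-\theta_\star}^2$ for (i) and (ii), take $h=(f-f_\star)/L$ for (iii), and telescope. Apps.~\ref{app:toolbox}--\ref{app:lemmaproofs} give the complete argument, and Table~\ref{tab:compare} compares it with the original.
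\end{proof}

\begin{table}[ht]
\centering\small
\caption{The two proofs. Lemma numbers in the middle column refer to \citet{laser}.}\label{tab:compare}
\begin{tabularx}{\linewidth}{lXX}
\toprule
Step & Original proof & This proof\\
\midrule
Channel variance & Lagrange multipliers and a Taylor series (Lemmas 7, 8, 10) & Comparison with an even power split\\
Descent & Two computations (Lemmas 11, 13) & One computation\\
Memory & Unrolled bound with slowly varying weights (Lemma 12, adapting an external proof) & Absorbed in the same step, with no separate bound\\
Summation & Two imported lemmas & One telescoping sum\\
Z-SGD & A moment computation and two imported theorems & The case where $\C$ is the identity\\
\bottomrule
\end{tabularx}
\end{table}

\noindent{\bf Related work.}
{\bf (i) Error feedback.} The virtual iterate $\theta_t-e_t$ comes from \citet{scj}, building on \citet{mania}. Separating the gradient noise from its mean before applying Young's inequality is due to \citet{sk}. Our stepsize choices follow that paper and \citet{stich19}.
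{\bf (ii) Lyapunov functions.} The closest earlier technique is that of \citet{stich20}, from whom we take the idea of adding the squared memory to the potential. \citet{btd25,btd26} find optimal Lyapunov functions for error feedback on smooth, strongly convex objectives with exact gradients. These analyses assume a noiseless link.
{\bf (iii) Low-rank compression.} The Pythagorean identity for low-rank projections is standard; see, for example, \citet{xie}. What we add is its use to absorb noise that is never fed back, together with the treatment of all cases through one test function. We know of no earlier proof of the LASER theorem other than the original.

\section{Conclusion}

Once the channel noise and the compression residual are bounded together, the rates of LASER and Z-SGD follow from one descent inequality. For projections, low power costs only the factor $1+\lambda$. Like the original theorem, our result concerns one client. With several clients the noise scales with the largest transmitted factor, and finding a joint contraction in that setting is a natural next step.

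\appendix
\bigskip

\noindent{\bf Organization.}
\begin{itemize}
\item App.~\ref{app:toolbox} records elementary facts about the objective.
\item App.~\ref{app:lemmas} states three lemmas about the iteration.
\item App.~\ref{app:proof} deduces Theorem~\ref{thm:main} from them, and App.~\ref{app:lemmaproofs} proves them.
\item App.~\ref{app:details} justifies the corrections to the printed statement. The proof does not depend on it.
\end{itemize}

\section{Toolbox}\label{app:toolbox}

The following facts are standard; for the second, compare \citet{nng}.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{as:quasi} and~\ref{as:smooth}, for all $\theta$,
\[
\norm{\nabla f(\theta)}^2\le2L(f(\theta)-f_\star),\qquad f(\theta)-f_\star\ge\tfrac\mu2\norm{\theta-\theta_\star}^2,\qquad \mu\le L .
\]
\end{lemma}

\begin{proof}
For the first claim, take $\theta'=\theta-\nabla f(\theta)/L$ in Assumption~\ref{as:smooth}. For the second, let $v=\theta-\theta_\star$ and $\psi(s)=(f(\theta_\star+sv)-f_\star)/s\ge0$ for $s>0$. Assumption~\ref{as:quasi} says that $\psi'(s)\ge\frac\mu2\norm{v}^2$, so $\psi(1)\ge\frac\mu2\norm{v}^2$. Assumption~\ref{as:smooth} at $\theta_\star$ gives $\psi(1)\le\frac L2\norm{v}^2$, and the third claim follows.
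\end{proof}

\section{Technical lemmas}\label{app:lemmas}

The first lemma contains everything we use about the channel.

\begin{lemma}[\bf Channel variance]\label{lem:channel}
For both LASER and Z-SGD, given everything that precedes the transmission in round $t$, the error $z_t$ has mean zero and second moment at most $\lambda\norm{c_t}^2$.
\end{lemma}

In the next two lemmas we make the assumptions of the first sentence of Theorem~\ref{thm:main}, and write
\[
w=\tfrac12+\lambda=\kappa-\tfrac12,\qquad G_t=\nabla f(\theta_t),\qquad \tilde\theta_t=\theta_t-e_t .
\]

\begin{lemma}[\bf Joint contraction]\label{lem:joint}
$\E_t\bigl[\tfrac12\norm{z_t}^2+w\norm{e_{t+1}}^2\bigr]\le\bigl(w-\tfrac25\kappa\delta\bigr)\,\E_t\norm{u_t}^2$.
\end{lemma}

\begin{lemma}[\bf Descent]\label{lem:descent}
Let $0<\gamma\le1/(\tau\kappa)$. Let $h$ be differentiable and satisfy the inequality of Assumption~\ref{as:smooth} with constant $1$, and suppose that $\norm{\nabla h(\theta_t)-\nabla h(\tilde\theta_t)}\le\norm{e_t}$. Then $V_t=h(\tilde\theta_t)+w\norm{e_t}^2$ satisfies
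\begin{equation}\label{eq:descent}
\E_tV_{t+1}\le V_t-\gamma\Bigl(\inner{\nabla h(\theta_t)}{G_t}-\frac{\norm{G_t}^2}{4L}\Bigr)-\frac{3\kappa\delta}{20}\norm{e_t}^2+\kappa\gamma^2\sigma^2 .
\end{equation}
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We first bring \eqref{eq:descent} to the form
\begin{equation}\label{eq:rec}
\E_tV_{t+1}+\tfrac\gamma4\,s(\theta_t)\le(1-a\gamma)V_t+\kappa\gamma^2\sigma^2 ,
\end{equation}
where $V_t\ge0$ and $s\ge0$ is the quantity to be bounded.

\medskip\noindent{\bf $f$ is non-convex.} Take $h=(f-f_\star)/L$, so that $V_0=\Delta/L$. Dropping the term in $\norm{e_t}^2$ from \eqref{eq:descent} gives \eqref{eq:rec} with $a=0$ and $s=3\norm{\nabla f}^2/L$.

\medskip\noindent{\bf $f$ is quasi-convex.} Take $h=\frac12\norm{\cdot-\theta_\star}^2$ and $s=f-f_\star$, so that $V_0=R^2/2$. Let $d=\norm{\theta_t-\theta_\star}$. By Assumption~\ref{as:quasi} and Lemma~\ref{lem:basic}, the bracket in \eqref{eq:descent} is at least
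\[
\tfrac12s(\theta_t)+\tfrac12\mu d^2\ge\tfrac14s(\theta_t)+\tfrac58\mu d^2 .
\]
Since $d\norm{e_t}\le\frac18d^2+2\norm{e_t}^2$ and $\mu\gamma\le L/\tau\le\delta/20$, we also have
\[
\mu\gamma V_t\le\mu\gamma\bigl(\tfrac58d^2+(3+\lambda)\norm{e_t}^2\bigr)\le\tfrac58\mu\gamma d^2+\tfrac{3}{20}\kappa\delta\norm{e_t}^2 .
\]
Hence \eqref{eq:rec} holds with $a=\mu$, and therefore with every $a\in[0,\mu]$.

\medskip\noindent{\bf Summation.} Take expectations in \eqref{eq:rec}, multiply by $(1-a\gamma)^{-(t+1)}$, and sum over $0\le t<T$. The potentials telescope. With $W=\sum_{t=1}^T(1-a\gamma)^{-t}$ we obtain
\begin{equation}\label{eq:master}
\E s(\out)\le\frac{4V_0}{\gamma W}+4\kappa\gamma\sigma^2 .
\end{equation}
We may assume that $V_0>0$, since otherwise $\theta_0$ is optimal and $\gamma=0$ keeps the iterates there.

If $a=0$, then $W=T$. The choice $1/\gamma=\tau\kappa+\sigma\sqrt{\kappa T/V_0}$ gives
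\[
\E s(\out)\le\frac{4\tau\kappa V_0}{T}+8\sigma\sqrt{\frac{\kappa V_0}{T}} .
\]
Substituting the two choices of $s$ and $V_0$ proves (ii) and (iii).

If $a>0$, then $W\ge\exp(a\gamma T)$. Let $\ell\ge1$ be the logarithm in (i), with $\ell=\infty$ if $\sigma=0$, and take $\gamma=\min\{1/(\tau\kappa),\,\ell/(aT)\}$. The second term of \eqref{eq:master} is at most $4\kappa\sigma^2\ell/(aT)$, and vanishes if $\sigma=0$. If $\gamma=1/(\tau\kappa)$, the first term is at most $2\tau\kappa R^2\exp(-aT/(\tau\kappa))$. Otherwise it is at most $2aTR^2\exp(-\ell)\le2\kappa\sigma^2/(aT)$. This proves (i).

\medskip\noindent{\bf Z-SGD.} The identity is an orthogonal compressor with $\delta=1$, so (iv) is already covered. Since $\tilde\theta_t=\theta_t$, the gradient condition in Lemma~\ref{lem:descent} holds without any Lipschitz assumption. \qed

\section{Proofs of the technical lemmas}\label{app:lemmaproofs}

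\subsection{Proof of Lemma~\ref{lem:channel}}

For Z-SGD, $z_t=\norm{c_t}Z/\sqrt P$ with $\E\norm{Z}^2=mn$, which is the claim. For LASER, the received outer products are independent, and the $i$th has mean $p_iq_i^\top$. By the choice of $(\alpha_i,\beta_i)$, its variance is no larger than under the even split $(P_i/2,P_i/2)$. As $m\le n$, this variance is
\[
\rho_i^2\Bigl[\Bigl(1+\frac m{\alpha_i}\Bigr)\Bigl(1+\frac n{\beta_i}\Bigr)-1\Bigr]\le\rho_i^2\Bigl[\frac{4n}{P_i}+\frac{4mn}{P_i^2}\Bigr].
\]
Let $S=\sum_i\rho_i$, so that $P_i=P\rho_i/S$. The variances sum to at most $S^2(4n/P+4mnr/P^2)$, and $S^2\le r\norm{c_t}^2$ by Cauchy--Schwarz. \qed

\subsection{Proof of Lemma~\ref{lem:joint}}

By Lemma~\ref{lem:channel}, the left side is at most $A=\E_t[\frac\lambda2\norm{c_t}^2+w\norm{e_{t+1}}^2]$. If $\C$ is orthogonal, then $\norm{c_t}^2=\norm{u_t}^2-\norm{e_{t+1}}^2$, and Assumption~\ref{as:comp} gives
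\[
A=\tfrac\lambda2\E_t\norm{u_t}^2+\tfrac\kappa2\E_t\norm{e_{t+1}}^2\le\bigl(w-\tfrac12\kappa\delta\bigr)\E_t\norm{u_t}^2 .
\]
If instead Assumption~\ref{as:small} holds, then $\lambda\le\delta/20$. Since $\E_t\norm{c_t}^2\le2\E_t\norm{u_t}^2+2\E_t\norm{e_{t+1}}^2\le4\E_t\norm{u_t}^2$, we get $A\le\bigl(w-(w-\frac1{10})\delta\bigr)\E_t\norm{u_t}^2$. Finally, $w-\frac1{10}=\frac25+\lambda\ge\frac25\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}

By \eqref{eq:alg}, $\tilde\theta_{t+1}=\tilde\theta_t-\gamma g_t-z_t$ and $u_t=e_t+\gamma g_t$. Here $\E_tg_t=G_t$, and $z_t$ is centered given $g_t$ and the past. Put $B=2\gamma\norm{e_t}\norm{G_t}+\gamma^2\E_t\norm{g_t}^2$. The two hypotheses on $h$ give
\begin{align*}
\E_th(\tilde\theta_{t+1})&\le h(\tilde\theta_t)-\gamma\inner{\nabla h(\tilde\theta_t)}{G_t}+\tfrac12\gamma^2\E_t\norm{g_t}^2+\tfrac12\E_t\norm{z_t}^2\\
&\le h(\tilde\theta_t)-\gamma\inner{\nabla h(\theta_t)}{G_t}+\tfrac12B+\tfrac12\E_t\norm{z_t}^2 .
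\end{align*}
Add $w\,\E_t\norm{e_{t+1}}^2$ to both sides and apply Lemma~\ref{lem:joint}, whose coefficient lies in $[0,w]$. Since $\E_t\norm{u_t}^2\le\norm{e_t}^2+B$ and $\frac12+w=\kappa$,
\[
\E_tV_{t+1}\le V_t-\gamma\inner{\nabla h(\theta_t)}{G_t}-\tfrac25\kappa\delta\norm{e_t}^2+\kappa B .
\]
By Young's inequality and Assumption~\ref{as:noise},
\[
B\le\tfrac\delta4\norm{e_t}^2+\gamma^2\bigl(\tfrac4\delta+1+M\bigr)\norm{G_t}^2+\gamma^2\sigma^2 .
\]
Now \eqref{eq:descent} follows from $\frac25-\frac14=\frac3{20}$, from $\frac4\delta+1+M\le\frac{\tau}{4L}$, and from $\gamma\tau\kappa\le1$. \qed

\section{Additional details about the printed statement}\label{app:details}

\subsection{The exponent in (i) and the square in (iii)}

Take $f(\theta)=\frac12\norm{\theta}^2$ with exact gradients and $\theta_0\ne0$, so that $\mu=L=1$ and $M=\sigma=0$. Let $b=1/(\tau\kappa)\le1/20$ and $\gamma\le b$.

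The weights $(1-\gamma/2)^{-t}$ select $\theta_0$ with probability at least $(1-b/2)^T/T$. Hence $\E f(\out)\ge\Delta(1-b/2)^T/T$. Since $1-b/2>\exp(-b)$, this exceeds the printed rate $\exp(-bT)$ by a factor exponential in $T$.

Under uniform selection, $\E\norm{\nabla f(\out)}^2\ge2\Delta/T$. This is not $\mathcal O(\tau\kappa\Delta^2/T)$ as $\Delta\to0$.

\subsection{Smoothness in (iii)}

Assumption~\ref{as:smooth} bounds the curvature only from above. We show that Assumptions~\ref{as:smooth}--\ref{as:small} alone do not imply (iii), using an orthogonal compressor built for the purpose.

Let $T\ge2$ and $\varepsilon=1/(3T)$. On $\R^{1\times2}$ let $f(x,y)=\phi(x)$, where $\phi$ is even and
\[
\phi'(x)=-x/\varepsilon\ \text{ on }[0,\varepsilon],\qquad \phi'(x)=-1\ \text{ on }[\varepsilon,1],\qquad \phi'(x)=x-2\ \text{ on }[1,\infty).
\]
Assumption~\ref{as:smooth} holds with $L=1$, and $\theta_0=(2\varepsilon,0)$ has $\Delta\le3/2$. Let the gradient noise be $(0,\pm5)$ with a fair random sign, so that $M=0$ and $\sigma=5$. Define $\C(\nu(-1,\pm5))=\nu(2,\pm2)$ for $\nu>0$, and $\C(u)=u$ off these two rays. On the rays the residual is $\nu(-3,\pm3)$, so $\C$ is orthogonal and satisfies Assumption~\ref{as:comp} with $\delta=1/4$.

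Take $r=1$ and $P$ so large that $\lambda\le\varepsilon^2/(2T^3)$. Then Assumption~\ref{as:small} holds. Fix any admissible stepsize, so that $\gamma\le1/80$. By Lemma~\ref{lem:channel} and Markov's inequality, with probability at least $1/2$ we have $\norm{z_t}\le(\varepsilon/T)\norm{c_t}$ for all $t<T$. We work on this event.

Let $x_t$ and $\bar x_t$ be the first coordinates of $\theta_t$ and $\theta_0-\sum_{j<t}c_j$. We claim that for even $t<T$,
\[
e_t=0,\qquad |x_t-\bar x_t|\le t\varepsilon/T,\qquad 2\varepsilon\le\bar x_t\le2\varepsilon(t+1),\qquad \bar x_t=2\varepsilon\ \text{ if }\gamma\ge2\varepsilon .
\]
The claim implies $x_t\in[\varepsilon,1]$. It is clear if $t=0$ or $\gamma=0$, so let $\gamma>0$ and suppose that it holds at $t$, with $t+2<T$.

Then $u_t=\gamma(-1,\pm5)$, so $\bar x_{t+1}=\bar x_t-2\gamma$ and $e_{t+1}=\gamma(-3,\pm3)$. As $\norm{c_t}\le1$, we have $|x_{t+1}-\bar x_{t+1}|\le(t+1)\varepsilon/T$. Thus $x_{t+1}\in[-1,1]$ and $p=\phi'(x_{t+1})\in[-1,1]$. The first coordinate of $u_{t+1}$ is $\gamma(p-3)\in[-4\gamma,-2\gamma]$, and the second is at most $8\gamma$ in absolute value. Hence $u_{t+1}$ lies off the two rays and has norm at most $1$. It follows that
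\[
e_{t+2}=0,\qquad |x_{t+2}-\bar x_{t+2}|\le(t+2)\varepsilon/T,\qquad \bar x_{t+2}=\bar x_t+\gamma(1-p).
\]
If $\gamma\ge2\varepsilon$, then $x_{t+1}\le-\varepsilon$, so $p=1$. Otherwise $0\le\gamma(1-p)\le4\varepsilon$. This proves the claim.

On our event, then, $\norm{\nabla f(\theta_t)}=1$ at every even $t<T$. So $\E\norm{\nabla f(\out)}^2\ge1/4$ for every admissible stepsize, while the bound in (iii) tends to zero as $T\to\infty$.

\end{document}
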